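\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,booktabs,float,enumitem}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title[Learning with Memory Independent of the Number of Models]{Learning under Finite Model Uncertainty with Memory Independent of the Number of Models}
\author{Claude}
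\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted robust Markov decision problems with finite state space $\X$, finite action space $A$, rewards in $[0,1]$, and a rectangular ambiguity set of $N$ models, each given by a simulator that can be called on demand. Let $H$ be the effective horizon and $\eps\in(0,1]$ the accuracy. Known methods that attain the minimax rate of $\Ot(H^3/\eps^2)$ calls per state, action and model store at least one number for each such triple. We show that this is unnecessary. The worst-case value of a deterministic stationary policy can be learned at the minimax rate while storing $\Ot(|\X|)$ numbers. The same algorithm solves a classical Markov decision problem at the minimax rate with $\Ot(|\X|)$ stored numbers, and hence without a $Q$-table. For robust control we attain the minimax rate with $\Ot(H|\X||A|)$ stored numbers. The number of models enters these storage bounds only through logarithms.

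\medskip
\noindent\textbf{Keywords:} Q-learning; Markov decision processes; model uncertainty; sample complexity; space complexity
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes how to act in a random environment with a given transition law. When this law is in doubt, a robust MDP lets an adversary choose it from an ambiguity set \citep{iyengar,nilim}. Often this set is a list: models fitted to different periods, stress scenarios, or a grid in a parametric family. \citet{sester} treat the case in which each of the $N$ entries is available only as a simulator. They give a $Q$-learning algorithm that converges almost surely.

Their algorithm estimates all candidate kernels and therefore stores of the order of $N|\X|^2|A|$ numbers. This gives up a main attraction of $Q$-learning, namely that one table is all that has to be kept. The loss is largest when the list is long, as it is for the grids by which they approximate Wasserstein and parametric sets. Variance-reduced methods get down to one number per state, action and model, and they use an optimal number of simulator calls. But they depend on that number: it is an expensive estimate that is made once and then corrected cheaply. Must a sample-optimal learner remember something about every model?

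To see the difficulty, consider first a single decision followed by a known payoff. The worst model can be found by simulating the models one after another and remembering the worst so far. In a sequential problem with discount factor $\alpha$, the payoff is the unknown value function. Its estimate changes over about $H=1/(1-\alpha)$ iterations, and a model that is harmless in one iteration may be the worst in the next. A learner that has forgotten the model must apparently estimate it again, and so pays a factor $H$ in simulator calls.

In this paper we show that this factor can be avoided with storage that depends on $N$ only logarithmically. Actions in a classical MDP play the same role as models in the adversary's problem, so the answer also has a consequence without any model uncertainty: sample-optimal reinforcement learning with a generative model does not need a $Q$-table.

\subsection{Our contribution}
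Throughout, rewards lie in $[0,1]$, the accuracy is $\eps\in(0,1]$, the learner chooses which simulator to call, and $\Ot$ hides logarithmic factors.
\begin{enumerate}
\item[1.)] We learn the worst-case value of a deterministic stationary policy from $\Ot(N|\X|H^3/\eps^2)$ calls while storing $\Ot(|\X|)$ numbers (Theorem~\ref{thm:eval} and Corollary~\ref{cor:mdp}(i)).
\item[2.)] We learn the value and an $\eps$-optimal policy of a classical MDP from $\Ot(|\X||A|H^3/\eps^2)$ calls while storing $\Ot(|\X|)$ numbers (Corollary~\ref{cor:mdp}(ii)). In both results the storage is, up to logarithms, the size of the output.
\item[3.)] We learn the robust value and an $\eps$-optimal robust policy from $\Ot(N|\X||A|H^4/(M\eps^2))$ calls while storing $\Ot(M|\X||A|)$ numbers, for any integer $1\le M\le\lceil H\rceil$ (Theorem~\ref{thm:control}).
\item[4.)] For $H\ge25$ and $|\X|\ge2$, the numbers of calls in 1.), in 2.), and in 3.) with $M=\lceil H\rceil$ are optimal up to logarithms for estimating the value, even with unlimited storage (Proposition~\ref{prop:lower}).
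\end{enumerate}
For robust control at the minimax rate we need $\Ot(H)$ tables of size $|\X||A|$. This improves on earlier methods when $N$ exceeds $H$ by more than logarithmic factors. We do not settle whether polylogarithmically many tables suffice.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Task & Method & Calls per simulator & Storage\\
\midrule
Classical MDP & \citet{sidford18}, \citet{wainwright} & $H^3/\eps^2$ & $|\X||A|$\\
 & Corollary~\ref{cor:mdp}(ii) & $H^3/\eps^2$ & $|\X|$\\
Worst-case evaluation & \citet{sidford18} & $H^3/\eps^2$ & $N|\X|$\\
 & Corollary~\ref{cor:mdp}(i) & $H^3/\eps^2$ & $|\X|$\\
Robust control & \citet{sester} & no rate stated & $N|\X|^2|A|$\\
 & \citet{sidford20} & $H^3/\eps^2$ & $N|\X||A|$\\
 & Theorem~\ref{thm:control} & $H^3/\eps^2$ & $H|\X||A|$\\
\bottomrule
\end{tabular}
\caption{Calls and storage for $\eps\in(0,1]$, up to logarithmic factors.}
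\end{table}

\subsection{Related work}
The minimax rate for classical MDPs with a generative model is due to \citet{azar}. Value iteration with fresh samples \citep{kearns} needs little storage but has a worse dependence on $H$, and ordinary $Q$-learning has the rate $H^4/\eps^2$ \citep{li}. \citet{sidford18}, \citet{wainwright} and \citet{jin} attain the minimax rate with storage proportional to the number of state--action pairs. \citet{sidford20} do so for turn-based stochastic games, which include robust MDPs with finite ambiguity sets. For ambiguity sets around a single nominal kernel, see \citet{wang}, \citet{jiao} and the monograph of \citet{chen}. We know of no earlier method that attains the minimax rate with storage sublinear in the number of actions or models. For bandits, which have no continuation value, such results are known \citep{liau,assadiwang}.

We use several ideas from this literature. Working in stages around a reference function, with monotone one-sided estimates, follows \citet{sidford18}. Limiting the size of each update so that increments can be estimated cheaply follows \citet{jin}. Lemma~\ref{lem:variance} is a form of the total variance bound of \citet{azar}.

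Two further ideas come from elsewhere. Sampling constraints with weights that double upon violation is the method of \citet{clarkson}; see \citet{akz} and \citet{assadi} for low-memory versions. Used directly, it would need about $H$ expensive passes over the simulators. Our contribution is a recursion over precisions in which almost all passes are cheap. Using the answers to past queries to avoid reading data again appears in the work of \citet{larsen} on online matrix--vector multiplication. Their data can be read exactly. In our setting past decisions cannot be reproduced from new samples, and we introduce a randomized rule that does not need to reproduce them.

\subsection{Structure}
Section~\ref{sec:setting} specifies the learning problem and states the lower bound. Section~\ref{sec:alg} presents the algorithms and the main results. All proofs are in Appendix~\ref{sec:proofs}.

\section{Setting and specification of the problem}\label{sec:setting}

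\subsection{Setting}
Let $\X$ and $A$ be finite, let $\alpha\in(0,1)$, and put $H:=1/(1-\alpha)$. For each \emph{triple}
\[
j=(x,a,k)\in J:=\X\times A\times\{1,\dots,N\}
\]
there is a simulator, and we write $x_j:=x$. Each call to it returns an independent copy of a pair $(Y_j,\mathsf R_j)$, consisting of a successor $Y_j\sim\PP^{(k)}(x,a)$ and a reward $\mathsf R_j\in[0,1]$. The laws of these pairs are unknown. In \citet{sester} one has $\mathsf R_j=r(x,a,Y_j)$ for a function $r$ common to all models. We also allow the reward to be random and to depend on $k$.

\subsection{Dynamic programming}
For $w:\X\to\R$ and $\pi:\X\to A$ define
\[
q_j(w):=\E[\mathsf R_j+\alpha w(Y_j)],\qquad
\T w(x):=\max_{a}\min_k q_{(x,a,k)}(w),\qquad
\T_\pi w(x):=\min_k q_{(x,\pi(x),k)}(w).
\]
These operators are monotone $\alpha$-contractions in the supremum norm. Their fixed points $V$ and $V^\pi$ take values in $[0,H]$ and satisfy $V^\pi\le V$. They are the optimal robust value and the worst-case value of $\pi$ under the rectangular ambiguity set \citep{iyengar,nilim}.

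We often use the \emph{comparison principle}: if $\mathcal S$ is a monotone contraction and $w\le\mathcal Sw$, then $w$ lies below the fixed point of $\mathcal S$, and likewise with the inequalities reversed.

\subsection{Specification of the learning problem}
A learner is given $\X$, $A$, $N$, $\alpha$, an accuracy $\eps\in(0,1]$ and a confidence level $\delta\in(0,1)$. It calls simulators one at a time, in an order of its choice, and may use randomization. Its \emph{storage} is the largest number of scalars (numbers or indices) that it holds at any time, including the output. Our algorithms use only elementary arithmetic and do not encode information in the digits of a scalar. We set
\[
\Lambda:=\left\lceil\log_2\frac{16N|\X||A|H}{\eps\delta}\right\rceil .
\]
The notation $O(\cdot)$ hides absolute constants, and $\Ot(\cdot)$ also hides a fixed power of $\Lambda$.

The following bound is the benchmark for the number of calls. It extends the argument of \citet{azar} to a maximum of minima.

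\begin{prop}\label{prop:lower}
Let $|\X|\ge2$, $H\ge25$ and $\eps\in(0,1]$. Suppose that on every instance a learner returns $\widehat V$ with $\|\widehat V-V\|_\infty\le\eps$ with probability at least $7/8$. Then on some instance, with a deterministic reward common to all models, its expected number of calls is at least
\[
\frac{N(|\X|-1)|A|H^3}{20000\,\eps^2}.
\]
\end{prop}

\section{Learning algorithms with small storage}\label{sec:alg}

\subsection{Stages and estimates}
Both algorithms work in stages. A stage starts from a \emph{reference function} $v:\X\to[0,H]$ and a radius $\Delta$ with $\|v-V\|_\infty\le\Delta$, and it halves the radius. We start with $\Delta=H$ and stop once $\Delta\le\eps$. So there are at most $\Lambda$ stages, and $\eps<\Delta\le H$ in each of them.

Within a stage we put
\begin{equation}\label{eq:scale}
G:=H(1+\Delta),\qquad s_j:=1+\frac{\Var\bigl(\mathsf R_j+\alpha v(Y_j)\bigr)}{G}.
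\end{equation}
Errors at triple $j$ are measured in multiples of $s_j$. Note that
\begin{equation}\label{eq:G}
\Delta^2\le H\Delta\le G,\qquad \frac{GH^2}{\Delta^2}\le\frac{2H^3}{\eps^2}.
\end{equation}
For a correction $u:\X\to\R$ of the reference function, define
\[
c_j:=q_j(v)-v(x_j),\qquad p_j(u):=\alpha\E[u(Y_j)],\qquad g_j(u):=c_j+p_j(u)-u(x_j).
\]
Thus $g_j(u)=q_j(v+u)-(v+u)(x_j)$, and $g_j$ is affine in $u$.

We say that an event holds \emph{with high probability} if, conditionally on the past, it fails with probability at most $2^{-c\Lambda}$. Here $c$ is a large absolute constant, on which the hidden constants depend.

\begin{lem}\label{lem:est}
Let $j\in J$, $0<z\le\Delta$, $0<\eta\le1$ and $\|u\|_\infty\le\Delta$. With high probability, fresh calls to simulator $j$ give the following.
\begin{enumerate}
\item[(a)] An estimate $\hat s$ with $|\hat s-s_j|\le\eta s_j$, from $O(\Lambda H^2/(G\eta^2))$ calls. This number is both $O(\Lambda H/\eta^2)$ and $O(\Lambda G/(\eta\Delta)^2)$.
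\item[(b)] An estimate of $q_j(v+u)$ with error at most $zs_j$, from $O(\Lambda G/z^2)$ calls.
\item[(c)] A number in $[q_j(v+u),\,q_j(v+u)+zs_j]$, from $O(\Lambda G/z^2)$ calls. We call it an \emph{upper estimate at precision $z$}.
\item[(d)] An estimate of $p_j(u)$ with error at most $z$, from $O(\Lambda\Delta^2/z^2)$ calls.
\end{enumerate}
The same calls can serve several functions $u$, with one running sum for each.
\end{lem}

A stage needs precision of order $\Delta/H$. By \eqref{eq:G}, one estimate of type (b) at this precision costs $\Ot(H^3/\eps^2)$ calls, so we can afford only $\Ot(1)$ of them per triple. An estimate of type (d) costs only $\Ot(H^2)$ calls. If an iterate ever leaves the range stated for it below, the algorithm stops with an arbitrary output. The proofs show that this is unlikely.

\subsection{Worst-case evaluation and classical MDPs}
In this subsection $|A|=1$, so that $V(x)=\min_{j:x_j=x}q_j(V)$. A \emph{selector} $\sigma$ assigns to each $x$ a triple $\sigma(x)$ at $x$. Its value $V_\sigma$ is the solution of $V_\sigma(x)=q_{\sigma(x)}(V_\sigma)$, and $V_\sigma\ge V$. Each stage starts with $v$ and $\sigma$ satisfying
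\begin{equation}\label{eq:inv1}
q_{\sigma(x)}(v)\le v(x)\quad\text{for all }x,\qquad v\le V+\Delta.
\end{equation}
Initially $v\equiv H$ and $\sigma$ is arbitrary. The parameters of a stage are
\[
C:=64\Lambda^2,\quad R:=4C\Lambda,\quad z_\ell:=\frac{C^\ell\Delta}{16H},\quad z_*:=H^{2/3}z_0,\quad \kappa:=\frac{z_0}{64},
\]
\[
T:=\lfloor\Delta/\kappa\rfloor+1,\qquad P:=\lfloor32H^{2/3}\rfloor,\qquad D:=\min\{\ell:C^\ell\ge H^{2/3}\},
\]
and $m$, a sufficiently large constant multiple of $C\Lambda|\X|$.

Algorithm~\ref{alg:descend} is a value iteration whose steps have size at most $\kappa$. It follows a short list of triples accurately. All other triples are looked at only occasionally and coarsely.

\begin{algorithm}[ht]
\caption{\textsc{Descend}$(E)$}\label{alg:descend}
\small
\textbf{Input:} a list $E$ of entries $e=(j,\hat c)$ with $\hat c\ge c_j$.

Set $u_0:=0$, $\sigma':=\sigma$, and $y_e:=\hat c+\kappa$ for $e\in E$. For $t=0,\dots,T-1$:
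\begin{enumerate}
\item If $P$ divides $t$, go through all $j\in J$ and form an upper estimate of $c_j+p_j(u_t)$ at precision $z_*/2$. For each state $x$ keep only the smallest estimate $F(x)$ and its triple.
\item Let $f_t(x)$ be the minimum of $F(x)$ and the numbers $y_e$ of the entries at $x$. Set
\[
d_t(x):=\min\{\kappa,\,(u_t(x)-f_t(x))^+\},\qquad u_{t+1}:=u_t-d_t .
\]
If $d_t(x)>0$, let $\sigma'(x)$ be the triple attaining $f_t(x)$.
\item For each $e=(j,\hat c)\in E$, average $d_t$ over $\Theta(\Lambda T)$ fresh successors from simulator $j$, and subtract $\alpha$ times this average from $y_e$.
\end{enumerate}
\textbf{Output:} $u_T\in[-\Delta,0]^\X$ and $\sigma'$.
\end{algorithm}

Algorithm~\ref{alg:solve} chooses the lists. At level $\ell$ it measures how much $u$ violates the constraint $g_j(u)\ge0$ by
\[
\psi_j(u):=\psi\Bigl(-\frac{g_j(u)}{z_\ell s_j}\Bigr),\qquad \psi(y):=\min\{1,(4y-1)^+\}.
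\]
The weights in step 1 are never stored. They are estimated again in every round.

\begin{algorithm}[ht]
\caption{\textsc{Solve}$(\ell,E)$}\label{alg:solve}
\small
If $\ell=D$, let $(u,\sigma'):=\textsc{Descend}(E)$. At each $x$ with $u(x)<u^-(x)$, set $u^-(x):=u(x)$ and $\sigma^-(x):=\sigma'(x)$. Return $u$.

\smallskip
If $\ell<D$, then for $t=1,\dots,R$:
\begin{enumerate}
\item Go through all $j\in J$ and estimate, within a factor $2$, the weight
\[
\omega_t(j):=2^{\sum_{i<t}\psi_j(u^{(i)})}.
\]
During this pass draw $m$ triples independently, with probabilities proportional to the estimates.
\item For each drawn triple $j$ form an upper estimate $\hat c$ of $c_j$ at precision $z_\ell/8$. Let $E_t$ be the list of these entries $(j,\hat c)$.
\item Set $u^{(t)}:=\textsc{Solve}(\ell+1,E\cup E_t)$ and discard $E_t$.
\end{enumerate}
Return $\frac1R\sum_{t=1}^Ru^{(t)}$.
\end{algorithm}

A stage initializes the global variables $u^-:=0$ and $\sigma^-:=\sigma$, calls $\textsc{Solve}(0,\emptyset)$, and replaces $(v,\sigma,\Delta)$ by $(v+u^-,\sigma^-,\Delta/2)$.

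\begin{thm}\label{thm:eval}
Let $|A|=1$, $\eps\in(0,1]$ and $\delta\in(0,1)$. The procedure above makes $\Ot(N|\X|H^3/\eps^2)$ simulator calls and stores $O(\Lambda^4|\X|)$ scalars. With probability at least $1-\delta$, its output $(v,\sigma)$ satisfies
\[
V\le V_\sigma\le v\le V+\eps.
\]
\end{thm}

The proof rests on a comparison of two rates. Reweighting ensures that each constraint is violated in only a fraction $O(1/C)$ of the rounds. The next level ensures that such a violation is at most $C$ times too large. Averaging over the rounds therefore gains a factor $C$ in precision. This takes $R=4C\Lambda$ calls to the next level, but a pass at that level is cheaper by the factor $C^2$. So the costs of the levels decrease geometrically.

\begin{cor}\label{cor:mdp}
Let $A$ be any finite set, $\eps\in(0,1]$ and $\delta\in(0,1)$. Each of the following can be done with success probability at least $1-\delta$ while storing $O(\Lambda^4|\X|)$ scalars.
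\begin{enumerate}
\item[(i)] Given $\pi:\X\to A$, estimate $V^\pi$ within $\eps$ in the supremum norm, from $\Ot(N|\X|H^3/\eps^2)$ calls.
\item[(ii)] For $N=1$, find $\widehat V$ and $\pi:\X\to A$ with $V-\eps\le\widehat V\le V^\pi\le V$, from $\Ot(|\X||A|H^3/\eps^2)$ calls.
\end{enumerate}
\end{cor}

\subsection{Robust control}
For general $A$ and $N$ the inequality $w\le\T w$ is not preserved by averaging, and we use a different method. Fix an integer $1\le M\le\lceil H\rceil$. Each stage starts with $v$ and $\pi$ satisfying
\begin{equation}\label{eq:inv2}
0\le v\le\T_\pi v,\qquad V-v\le\Delta.
\end{equation}
Initially $v\equiv0$ and $\pi$ is arbitrary. Put $z:=\Delta/(56H)$.

A \emph{query} at a pair $(x,a)$ consists of a function $w=v+u$ with $0\le u\le\Delta$ and a threshold $b$. The \emph{margin} of $j=(x,a,k)$ in this query is
\[
h_j:=\frac{q_j(w)-b}{zs_j}.
\]
The answer \emph{high} is correct if $h_j\ge0$ for all $k$. The answer \emph{low} is correct if $h_j\le1$ for some $k$.

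A stage sets $w_0:=v$ and performs the following iteration for $t=0,\dots,\lceil2H\rceil-1$.
\begin{itemize}
\item At each pair $(x,a)$, bisect the interval $[0,H]$ by queries $(w_t,b)$ until its length is at most $z$. The answer high moves the lower end to the midpoint $b$, and low moves the upper end. Let $f_t(x,a)$ be the final lower end. This takes at most $2\Lambda$ queries.
\item Set $w_{t+1}(x):=\max\{w_t(x),\max_af_t(x,a)\}$. Where this is a strict increase, let $\pi(x)$ be a maximizing action.
\end{itemize}
The last iterate is the new reference function.

Queries are answered by Algorithm~\ref{alg:scan}. The iterations are grouped into \emph{blocks} of at most $M$, and all records and lists are erased between blocks. Within a block we keep the iterates $w_t$. At each pair we also keep a \emph{watch list} of models and, for every past query, its iteration number, its threshold and the model at which its scan stopped. Put
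\[
i_*:=\lfloor\log_2(2\Lambda M)\rfloor+1,\qquad \eta:=\frac1{4i_*},\qquad \ell_*:=\lfloor\log_2(\Delta/z)\rfloor,
\]
and let $K$ be a sufficiently large constant multiple of $\Lambda$.

\begin{algorithm}[ht]
\caption{Scan for a query $(w,b)$ at $(x,a)$, where $w=v+u$}\label{alg:scan}
\small
For $k=1,\dots,N$, with $j=(x,a,k)$, carry out step 1 if $j$ is on the watch list, and steps 2--4 otherwise. All estimates $\hat s$ have error at most $s_j/20$.
\begin{enumerate}
\item Let $\hat q$ be the stored estimate of $q_j(v)$ plus a fresh estimate of $p_j(u)$ with error at most $z/20$. Using the stored $\hat s$, stop and answer \emph{low} if $\hat q-b<z\hat s/2$. Otherwise go to the next model.
\item For each earlier query $(v+u',b')$ of this block at $(x,a)$ whose scan went past $j$, estimate $p_j(u')-p_j(u)-b'+b$ with error at most $\eta z/4$. Let $\nu-1$ be the number of these estimates that are at most $\frac32\eta z\hat s$.
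\item Draw a fresh coin $\xi$, uniform on $[0,1]$. If $\xi>K/\nu$, go to the next model. Otherwise \emph{test} $j$: for $\ell=\ell_*,\dots,0$, form $\hat s$ and an estimate $\hat q$ of $q_j(w)$ with error at most $2^\ell zs_j/20$, and go to the next model as soon as $\hat q-b\ge\frac34\,2^\ell z\hat s$.
\item If this does not happen at any level, put $j$ on the watch list, together with $\hat s$ and an estimate of $q_j(v)$ with error at most $zs_j/20$. Stop and answer \emph{low}.
\end{enumerate}
If the scan goes past all models, answer \emph{high}.
\end{algorithm}

\begin{thm}\label{thm:control}
Let $\eps\in(0,1]$, $\delta\in(0,1)$, and let $1\le M\le\lceil H\rceil$ be an integer. The procedure above stores $O(\Lambda M|\X||A|)$ scalars. With probability at least $1-\delta$, it makes
\[
\Ot\left(\frac{N|\X||A|H^4}{M\eps^2}\right)
\]
simulator calls and returns $(v,\pi)$ with $V-\eps\le v\le V^\pi\le V$. In particular, $M=\lceil H\rceil$ gives $\Ot(N|\X||A|H^3/\eps^2)$ calls and storage $O(\Lambda H|\X||A|)$.
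\end{thm}

Estimating a margin is expensive, but comparing two margins of the same triple is cheap, because the unknown offset $c_j$ cancels. The number $\nu$ counts how often $j$ has already survived a query that was about as demanding as the present one, or more so. Testing with probability about $K/\nu$ is often enough to catch every negative margin. It is also rare enough that a block costs only as much as $\Ot(1)$ precise estimates per triple.

\begin{rem}[The $Q$-function]
The robust $Q$-function is $Q^*(x,a)=\min_kq_{(x,a,k)}(V)$. One more pass, with $\Ot(H^2/\eps^2)$ calls per triple and a running minimum over $k$, turns the output of Theorem~\ref{thm:control} into an estimate of $Q^*$ with error at most $2\eps$.
\end{rem}

\begin{rem}[Access and computational cost]
Our algorithms call one simulator many times in a row. The algorithm of \citet{sester} instead takes one sample from every model in each iteration, and for such sampling schemes limited memory is known to increase the sample size in related detection problems \citep{shamir}. Both of our procedures use polynomially many arithmetic operations in $|J|$, $H$, $1/\eps$ and $\Lambda$. We have not optimized the constants or the powers of $\Lambda$, and we make no claim about practical performance.
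\end{rem}

\appendix
\section{Proofs and auxiliary results}\label{sec:proofs}

Each procedure relies on at most $2^{O(\Lambda)}$ events that hold with high probability. These are the accuracy of the estimates and the further events named in the proofs of Lemmas~\ref{lem:descend}, \ref{lem:solve} and~\ref{lem:scan}. For large $c$, a union bound shows that all of them hold with probability at least $1-\delta$. We argue on this event.

\subsection{Auxiliary results}
We use Bernstein's inequality in the following form: the mean of $n$ independent copies of a variable with variance at most $\varsigma^2$ and range at most $B$ has error $O(\sqrt{\varsigma^2\Lambda/n}+B\Lambda/n)$ with high probability.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
(a) Let $Z,Z'$ be independent copies of $\mathsf R_j+\alpha v(Y_j)\in[0,H]$, with variance $\varsigma^2$. The variable $(Z-Z')^2/2$ has mean $\varsigma^2$, range at most $H^2$ and variance at most $H^2\varsigma^2$. With $O(\Lambda H^2/(G\eta^2))$ copies, its sample mean has error at most
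\[
\tfrac\eta2\bigl(\sqrt{G\varsigma^2}+G\bigr)\le\eta(\varsigma^2+G)=\eta Gs_j.
\]
The two bounds on the number of calls follow from $G\ge H$ and $G\ge H\Delta$.

(b) The variable $\mathsf R_j+\alpha(v+u)(Y_j)$ has range at most $3H$ and variance at most $2\varsigma^2+2\Delta^2\le2Gs_j$. Apply Bernstein's inequality, using $Hz\le G$ and $s_j\ge1$.

(c) Take (b) with error $zs_j/4$ and (a) with $\eta=1/4$, and add $z\hat s/2$ to the estimate.

(d) Apply Bernstein's inequality with $\varsigma=\Delta$ and $B=2\Delta$.
\end{proof}

The next lemma shows that errors of size $\zeta s_j$ cost only $O(\zeta H)$ in value, although $s_j$ can be of order $H$.

\begin{lem}\label{lem:variance}
Let $\|v-V\|_\infty\le\Delta\le H$ and $0\le\zeta\le1/4$. Let $V^\pm$ be the fixed points of
\[
\T^\pm w(x):=\max_a\min_k\bigl\{q_{(x,a,k)}(w)\pm\zeta s_{(x,a,k)}\bigr\}.
\]
Then $V-7\zeta H\le V^-\le V\le V^+\le V+7\zeta H$.
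\end{lem}

\begin{proof}
The inner inequalities follow from the comparison principle. Write $Z_j:=\mathsf R_j+\alpha V(Y_j)$ and $\bar q_j:=\E Z_j\in[0,H]$. By \eqref{eq:scale} and \eqref{eq:G},
\[
s_j\le1+\frac{2\Var Z_j+2\Delta^2}{G}\le3+\frac2H\Var Z_j.
\]
Since $\alpha V\le H-1$, we have $Z_j^2\le\alpha V(Y_j)^2+2H$. With $\lambda:=2\zeta/H$ we obtain
\[
\zeta s_j\le7\zeta+\lambda\alpha\E[V(Y_j)^2]-\lambda\bar q_j^{\,2}.
\]
Put $\phi_\pm(y):=y\mp\lambda y^2\pm7\zeta H$ and $w^\pm:=\phi_\pm(V)$. As $1+\alpha H=H$, the last inequality gives
\[
q_j(w^+)+\zeta s_j\le\phi_+(\bar q_j),\qquad q_j(w^-)-\zeta s_j\ge\phi_-(\bar q_j).
\]
Both functions $\phi_\pm$ are nondecreasing on $[0,H]$, because $2\lambda H\le1$. They therefore commute with $\max_a\min_k$, and so $\T^+w^+\le w^+$ and $\T^-w^-\ge w^-$. The comparison principle yields $V^+\le w^+\le V+7\zeta H$ and $V^-\ge w^-\ge V-7\zeta H$.
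\end{proof}

\subsection{Proofs for worst-case evaluation}
Here $|A|=1$, and we consider a stage that starts with \eqref{eq:inv1}. Call $(u,\sigma')$ \emph{admissible} if $u\le0$ and $g_{\sigma'(x)}(u)\le0$ for all $x$. The comparison principle then gives $v+u\ge V_{\sigma'}\ge V$, so $u\in[-\Delta,0]^\X$. The pair $(0,\sigma)$ is admissible.

\begin{lem}\label{lem:descend}
The output $(u,\sigma')$ of \textsc{Descend}$(E)$ is admissible, and
\begin{align}
g_j(u)&\ge c_j-\hat c-3\kappa&&\text{for all }(j,\hat c)\in E,\label{eq:listed}\\
g_j(u)&\ge-z_*s_j&&\text{for all }j\in J.\label{eq:coarse}
\end{align}
The procedure makes $O\bigl(|J|\Lambda G/(Hz_0^2)+|E|\Lambda H^2\bigr)$ calls and stores $O(|\X|+|E|)$ scalars.
\end{lem}

\begin{proof}
Let $y_e(t)$ be the value of $y_e$ at the start of iteration $t$, and let $n=\Theta(\Lambda T)$ be the sample size in step 3. The difference $y_e(t)-\hat c-\kappa-p_j(u_t)$ is a sum of at most $Tn$ martingale differences, each bounded by $\kappa/n$. By the Azuma--Hoeffding inequality, its absolute value exceeds $\kappa$ with probability at most $2e^{-n/(2T)}$. So with high probability
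\begin{equation}\label{eq:track}
\hat c+p_j(u_t)\le y_e(t)\le\hat c+p_j(u_t)+2\kappa.
\end{equation}

The iterates decrease in $t$. Hence every number competing in the minimum $f_t(x)$ is at least $c_j+p_j(u_t)$, where $j$ is its triple. If $d_t(x)>0$ and $j$ attains the minimum, then
\[
u_{t+1}(x)\ge f_t(x)\ge c_j+p_j(u_{t+1}).
\]
If $d_t(x)=0$, then $u_t(x)$ and $\sigma'(x)$ are unchanged and $g_{\sigma'(x)}$ does not increase. By induction, every iterate is admissible with the current selector.

Fix $x$ and a triple $j$ at $x$. Since $u_T(x)\ge-\Delta>-T\kappa$, there is a last time $t<T$ with $d_t(x)<\kappa$. At that time $u_{t+1}(x)\le f_t(x)$. In each later step the value at $x$ falls by exactly $\kappa$, while $p_j$ falls by at most $\kappa$. Therefore
\[
g_j(u_T)\ge g_j(u_{t+1})\ge c_j+p_j(u_{t+1})-f_t(x).
\]
For an entry $(j,\hat c)\in E$, \eqref{eq:track} gives $f_t(x)\le\hat c+p_j(u_{t+1})+3\kappa$, which proves \eqref{eq:listed}. For arbitrary $j$, let $t_0\le t$ be the last time at which step 1 was carried out. Then $t+1-t_0\le P$, and so
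\[
f_t(x)\le c_j+p_j(u_{t_0})+\tfrac12z_*s_j\le c_j+p_j(u_{t+1})+P\kappa+\tfrac12z_*s_j .
\]
Since $P\kappa\le z_*/2$, this proves \eqref{eq:coarse}.

We have $T=O(H)$, so step 1 is carried out $O(H^{1/3})$ times. Each time it costs $O(\Lambda G/(H^{4/3}z_0^2))$ calls per triple. Step 3 costs $O(\Lambda T^2)$ calls per entry in total. Only the current iterate, $F$, $\sigma'$ and the numbers $y_e$ have to be kept.
\end{proof}

\begin{lem}\label{lem:solve}
The output $u$ of \textsc{Solve}$(\ell,E)$ is an average of outputs of \textsc{Descend}. It satisfies \eqref{eq:listed} and
\begin{equation}\label{eq:level}
g_j(u)\ge-z_\ell s_j\qquad\text{for all }j\in J.
\end{equation}
\end{lem}

\begin{proof}
We use downward induction on $\ell$. For $\ell=D$ the claim follows from Lemma~\ref{lem:descend}, since $z_*\le z_D$. Let $\ell<D$, so that $z_\ell<\Delta$. The first assertion is clear, and \eqref{eq:listed} is preserved by averaging because $g_j$ is affine.

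\medskip\noindent\emph{Step 1: estimating the weights.}
Put $\eta':=1/(16R)$. By Lemma~\ref{lem:est}, $O(\Lambda R^2G/z_\ell^2)$ calls give all $g_j(u^{(i)})$, $i<t$, with error at most $\eta'z_\ell s_j$, and $s_j$ with error at most $\eta's_j$. The resulting estimate of $y=-g_j(u^{(i)})/(z_\ell s_j)$ has the form $\hat y=(y+e_1)/(1+e_2)$ with $|e_1|,|e_2|\le\eta'$.

If $|y|\le1$, then $|\hat y-y|\le4\eta'$. If $|y|>1$, then $\psi(\hat y)=\psi(y)$. As $\psi$ is $4$-Lipschitz, each term in the exponent of $\omega_t(j)$ has error at most $1/R$. So the weight is estimated within a factor $2$.

The draws need only $m$ slots. When triple $j$ is reached, each slot is independently overwritten by $j$ with probability equal to its estimated weight divided by the sum of the estimated weights so far.

\medskip\noindent\emph{Step 2: the violated triples have small weight.}
For each point $u'$ of the grid $(\kappa\mathbb Z\cap[-\Delta,0])^\X$, let
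\[
B(u'):=\{j\in J: g_j(u')<-z_\ell s_j/8-5\kappa\}.
\]
There are $2^{O(\Lambda|\X|)}$ such sets, and they are fixed before the draws. A set with sampling probability at least $1/(32C)$ is missed by all draws with probability at most $e^{-m/(32C)}$. By the choice of $m$, with high probability every such set $B(u')$ contains a drawn triple.

Choose a grid point $u'$ with $\|u'-u^{(t)}\|_\infty\le\kappa$, so that $|g_j(u')-g_j(u^{(t)})|\le2\kappa$ for all $j$. By \eqref{eq:listed} at level $\ell+1$, every drawn triple satisfies $g_j(u^{(t)})\ge-z_\ell s_j/8-3\kappa$ and hence lies outside $B(u')$. So $B(u')$ has sampling probability less than $1/(32C)$. By Step 1, it carries at most a fraction $1/(8C)$ of the total weight $\Omega_t:=\sum_j\omega_t(j)$.

If $\psi_j(u^{(t)})>0$, then $g_j(u')<-z_\ell s_j/4+2\kappa$. Since $z_\ell s_j/8\ge8\kappa$, this implies $j\in B(u')$. Thus only the weights in $B(u')$ increase, each by a factor at most $2$, and
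\[
\Omega_{t+1}\le\Bigl(1+\frac1{8C}\Bigr)\Omega_t.
\]

\medskip\noindent\emph{Step 3: averaging.}
Since $\Omega_1=|J|\le2^\Lambda$ and $\omega_{R+1}(j)\le\Omega_{R+1}$, every $j$ satisfies
\[
\sum_{t=1}^R\psi_j(u^{(t)})\le\Lambda+\frac{R}{4C}=\frac{R}{2C}.
\]
The number $y_t:=-g_j(u^{(t)})/(z_\ell s_j)$ is at most $C$, by \eqref{eq:level} at level $\ell+1$. Moreover, $\psi(y_t)=1$ whenever $y_t\ge1/2$. Hence $y_t\le\frac12+C\psi_j(u^{(t)})$. The average of the $y_t$ is therefore at most $1$, which is \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
\emph{Accuracy.} Let $\bar u$ be the output of $\textsc{Solve}(0,\emptyset)$. By \eqref{eq:level} we have $v+\bar u\le\T^+(v+\bar u)$ with $\zeta=z_0\le1/16$. Lemma~\ref{lem:variance} gives
\[
v+\bar u\le V+7z_0H\le V+\Delta/2.
\]
The function $u^-$ is the pointwise minimum of the outputs of \textsc{Descend}, so $u^-\le\bar u$. For each $x$ there is an admissible pair $(u,\sigma')$ with $u\ge u^-$, $u(x)=u^-(x)$ and $\sigma'(x)=\sigma^-(x)$. Hence $g_{\sigma^-(x)}(u^-)\le g_{\sigma'(x)}(u)\le0$, and $(u^-,\sigma^-)$ is admissible. So \eqref{eq:inv1} holds for the next stage, and after the last stage it gives the assertion.

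\emph{Storage.} Each of the $D\le\Lambda$ active levels holds $R$ functions and $m$ entries. With Lemma~\ref{lem:descend}, the total is $O(D(R|\X|+m))=O(\Lambda^4|\X|)$.

\emph{Calls.} Level $\ell<D$ is entered $R^\ell$ times per stage, and each time it has $R$ rounds. Since $m=O(R|J|)$, steps 1 and 2 of a round cost $O(|J|\Lambda R^2G/z_\ell^2)$ calls. As $R\le C^2/2$, these levels together cost
\[
O\Bigl(\frac{|J|\Lambda R^3G}{z_0^2}\sum_{\ell\ge0}\frac{R^\ell}{C^{2\ell}}\Bigr)=\Ot\Bigl(\frac{|J|G}{z_0^2}\Bigr).
\]
Since $R\le C^{3/2}$ and $C^{D-1}<H^{2/3}$, \textsc{Descend} is run $R^D\le C^{3/2}H$ times. Its lists have length at most $Dm=\Ot(|\X|)$. By Lemma~\ref{lem:descend}, these runs cost $\Ot(|J|G/z_0^2+|\X|H^3)$ calls. Finally, $G/z_0^2=O(H^3/\eps^2)$ by \eqref{eq:G}, and there are at most $\Lambda$ stages.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mdp}]
For (i), apply Theorem~\ref{thm:eval} to the simulators $(x,\pi(x),k)$. For (ii), treat the $|A|$ actions as the models of a problem with a single action, and replace each reward $\mathsf R_j$ by $1-\mathsf R_j$. This problem has value $H-V$. Its selectors are the policies $\pi$, with values $H-V^\pi$. If $(v,\pi)$ is the output in Theorem~\ref{thm:eval}, take $\widehat V:=H-v$.
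\end{proof}

\subsection{Proofs for robust control}

\begin{lem}\label{lem:scan}
Consider one block at one pair $(x,a)$, with at most $2\Lambda M$ adaptively chosen queries. With high probability, all answers of Algorithm~\ref{alg:scan} are correct, and each triple at $(x,a)$ is called
\[
\Ot\bigl(G/z^2+MH^2+MG/\Delta^2\bigr)
\]
times.
\end{lem}

\begin{proof}
Fix a triple $j$ at $(x,a)$, and write $h$ for its margin in a query.

\medskip\noindent\emph{Step 1: consequences of the accuracy of the estimates.}
In step 1 of the algorithm, $\hat q$ has error at most $zs_j/10$. So the scan stops there only if $h\le1$, and it continues only if $h\ge0$.

In a test, the criterion at level $\ell$ can hold only if $h\ge2^\ell(\frac34\cdot\frac{19}{20}-\frac1{20})\ge\frac12$. It can fail only if $h<2^\ell(\frac34\cdot\frac{21}{20}+\frac1{20})<2^\ell$. In particular:
\begin{itemize}
\item every answer low is correct;
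\item a test with $h<1/2$ puts $j$ on the watch list;
\item a test reaches a level $\ell<\ell_*$ only if $h<2^{\ell+1}$.
\end{itemize}

Call a query \emph{relevant} if its scan reaches $j$ while $j$ is not on the watch list. Every relevant query except possibly the last goes past $j$. The quantity estimated in step 2 equals $zs_j(h'-h)$, where $h'$ is the margin in the earlier query. Since $\frac54\le\frac32\cdot\frac{19}{20}$ and $\frac32\cdot\frac{21}{20}+\frac14\le2$, we obtain
\begin{equation}\label{eq:count}
\#\{h'\le h+\eta\}\le\nu-1\le\#\{h'\le h+2\eta\},
\end{equation}
where both counts range over the earlier relevant queries.

The margin of a query is determined before its coin is drawn. Hence, for any fixed interval, the coins of the successive relevant queries with margin in that interval form an initial segment of a sequence of independent uniform variables.

\medskip\noindent\emph{Step 2: no negative margin is missed.}
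For $0\le i\le i_*$, let $n_i$ be the number of relevant queries that go past $j$ and have $h<\frac12-2i\eta$. None of these queries tests $j$.

Suppose that $n_{i+1}>n_i/2$ for some $i<i_*$, and write $n:=n_i$. By \eqref{eq:count}, each query counted by $n_{i+1}$ has $\nu\le n$. Indeed, this query and all queries counted in its $\nu-1$ are distinct and are counted by $n_i$. It follows that the first $\lceil n/2\rceil$ relevant queries with $h<\frac12-2(i+1)\eta$ all have coins larger than $K/n$.

For fixed $i$ and $n$, this event has probability at most $((1-K/n)^+)^{n/2}\le e^{-K/2}$. A union bound over $i<i_*$ and $n\le2\Lambda M$ shows that, with high probability, $n_{i+1}\le n_i/2$ for all $i$. Then $n_{i_*}\le2\Lambda M\,2^{-i_*}<1$. Since $\frac12-2i_*\eta=0$, no scan goes past $j$ with a negative margin. Applying this to all $j$ shows that every answer high is correct.

\medskip\noindent\emph{Step 3: the number of calls.}
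By Lemma~\ref{lem:est}, steps 1 and 2 cost $\Ot(H^2)$ calls per query. Level $\ell$ of a test costs $O(\Lambda G/(4^\ell z^2))$ calls, which for $\ell=\ell_*$ is $O(\Lambda G/\Delta^2)$. This accounts for the terms $MH^2$ and $MG/\Delta^2$. Step 4 is carried out at most once, and at most one test has $h<1/2$. Together these cost $O(\Lambda G/z^2)$ calls.

For the remaining tests, divide $[0,2^{\ell_*})$ into half-open intervals of length $\eta$. By \eqref{eq:count}, the $n$th relevant query with margin in a given interval has $\nu\ge n$. It tests $j$ only if its coin is at most $K/n$. The number of tests in this interval is thus bounded by a sum of independent Bernoulli variables with total mean at most $K(1+\ln(2\Lambda M))=O(\Lambda^2)$. By the Chernoff bound it is $O(\Lambda^2)$ with high probability, and a union bound covers all the intervals.

Only margins below $2^{\ell+1}$ reach a level $\ell<\ell_*$, and they lie in $2^{\ell+1}/\eta$ intervals. So these levels cost
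\[
\sum_{\ell<\ell_*}\frac{2^{\ell+1}}{\eta}\cdot O(\Lambda^2)\cdot O\Bigl(\frac{\Lambda G}{4^\ell z^2}\Bigr)=O\Bigl(\frac{\Lambda^4G}{z^2}\Bigr)
\]
calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
\emph{Accuracy.} Consider a stage that starts with \eqref{eq:inv2}. We show by induction that $v\le w_t\le\T_\pi w_t$ for the current policy $\pi$. This implies $w_t\le V^\pi\le V$, so $0\le w_t-v\le\Delta$ and the queries are of the permitted form.

Assume the claim for $t$, and write $j=(x,a,k)$. All $q_j(w_t)$ lie in $[0,H]$, and all answers are correct by Lemma~\ref{lem:scan}. So throughout the bisection the lower end is at most $\min_kq_j(w_t)$, and the upper end is at least $\min_k\{q_j(w_t)-zs_j\}$. As $s_j\ge1$, it follows that
\begin{equation}\label{eq:sandwich}
\min_k\{q_j(w_t)-2zs_j\}\le f_t(x,a)\le\min_kq_j(w_t).
\end{equation}
At a state where the value increases, the right inequality gives $w_{t+1}(x)\le\T_\pi w_t(x)\le\T_\pi w_{t+1}(x)$ for the updated policy. At the other states the same holds by the induction hypothesis. This proves the claim.

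The left inequality in \eqref{eq:sandwich} gives $w_{t+1}\ge\T^-w_t$ with $\zeta=2z=\Delta/(28H)$. Since $V^--w_0\le\Delta$, we obtain $V^--w_t\le\alpha^t\Delta$. For $t=\lceil2H\rceil$, Lemma~\ref{lem:variance} yields
\[
V-w_t\le7\zeta H+e^{-2}\Delta\le\Delta/2.
\]
So \eqref{eq:inv2} holds for the next stage, and after the last stage it gives the asserted inequalities.

\emph{Storage.} A block keeps $O(M)$ iterates and at most $2\Lambda M$ records per pair. Each query adds at most one model to a watch list, and processing one triple needs $O(M)$ running sums. The total is $O(\Lambda M|\X||A|)$.

\emph{Calls.} By \eqref{eq:G}, $M\le2H$ and $\eps\le1$, the bound of Lemma~\ref{lem:scan} is $\Ot(H^3/\eps^2)$ per triple and block. There are $O(H/M)$ blocks in each of at most $\Lambda$ stages.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
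Let one state $o$ be absorbing with reward $0$. At every other state the reward is $1$, and simulator $j$ stays at $x_j$ with probability $\rho_j$ and moves to $o$ otherwise. Then
\[
V(x)=\varphi\bigl(\max_a\min_k\rho_{(x,a,k)}\bigr)\quad\text{for }x\ne o,\qquad \varphi(\rho):=\frac1{1-\alpha\rho}.
\]
Put $\beta:=25\eps/H^2\le1/H$, $\rho^+:=\alpha$ and $\rho^-:=\alpha-\beta$. Then $\varphi(\rho^+)-\varphi(\rho^-)\ge\alpha\beta H^2/6>2\eps$. The relative entropy of the Bernoulli law with parameter $\rho^+$ with respect to that with parameter $\rho^-$ is at most
\[
\frac{\beta^2}{\rho^-(1-\rho^-)}\le2H\beta^2=\frac{1250\,\eps^2}{H^3}=:\iota.
\]

For each pair $(x,a)$ with $x\ne o$, choose an index $k(x,a)$ uniformly and independently. Give that model the parameter $\rho^-$ and all other models the parameter $\rho^+$. In this random \emph{null instance}, $V(x)=\varphi(\rho^-)$ for all $x\ne o$.

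Fix such a pair $(x,a)$. The \emph{alternative instance} is obtained by raising the parameter of model $k(x,a)$ at this pair to $\rho^+$. It has $V(x)=\varphi(\rho^+)$ and does not depend on $k(x,a)$. Let $n(x,a)$ be the number of calls at the pair, put $n_0:=\lfloor N/(8\iota)\rfloor$, and consider the event
\[
\mathcal E:=\bigl\{n(x,a)\le n_0,\ |\widehat V(x)-\varphi(\rho^-)|\le\eps\bigr\}.
\]
Under the alternative, $\mathcal E$ has probability at most $1/8$.

The event $\mathcal E$ is determined by the transcript of the learner stopped before call number $n_0+1$ at $(x,a)$. By the chain rule, the relative entropy of the law of this transcript under the alternative, with respect to its law under the null instance, is at most $\iota$ times the expected number of its calls to model $k(x,a)$ at $(x,a)$ under the alternative. Its average over $k(x,a)$ is thus at most $\iota n_0/N\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

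So $\mathcal E$ has probability at most $3/8$ under the random null instance. The learner errs there with probability at most $1/8$, and hence $n(x,a)>n_0$ with probability at least $1/2$. This gives $\E[n(x,a)]\ge N/(16\iota)$. Summing over the $(|\X|-1)|A|$ pairs proves the bound on average over the null instances, and therefore for one of them.
\end{proof}

\end{document}
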